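\documentclass{amsart}
\usepackage[a4paper, margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\FA}{\mathcal{F}_{\mathcal{A}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sA}{\star_{\mathcal{A}}}

\title{\textbf{A short proof of asymptotic translation invariance for networks based on the special affine Fourier transform}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the estimate of Ramakrishnan and Varrier on the asymptotic $\A$-translation invariance of deep convolutional neural networks built from the special affine Fourier transform. The invariance error is itself an output of the network, for a modified output atom, and one pointwise bound on that atom finishes the proof. The constant is explicit. We show by an example that its growth with the depth is forced by the phase factor in the original statement. With a corrected phase factor, the same proof gives a sharper estimate, which is uniform in the depth for normalized networks.
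\end{abstract}

\maketitle

\section{\textbf{Introduction}}

The special affine Fourier transform (SAFT) goes back to the work of Abe and Sheridan \cite{AS} in optics. It is a Fourier transform combined with chirp multiplications and an affine change of the frequency variable, and it includes the fractional Fourier and Fresnel transforms. In \cite{BZ}, Bhandari and Zayed used chirp modulation to treat convolution and sampling for the SAFT. Biswas et al.\ \cite{BFiR} introduced the corresponding translation operators, which are shown in \cite[Proposition 4.11]{BFeR} to form a projective representation.

Mallat \cite{M} proved that wavelet scattering networks become translation invariant as the scale of the output filter grows. Wiatowski and B\"olcskei \cite{WB} allowed general frames, nonlinearities and pooling, and obtained invariance as the depth grows. In \cite{CKK}, Czaja et al.\ gave a short proof of Mallat's theorem. Biswas et al.\ \cite[Theorem 3.16]{BMR} adapted the estimate of \cite{WB} to the fractional Fourier transform. Recently, Ramakrishnan and Varrier \cite[Theorem 3.11]{RV} extended it to the SAFT. This last theorem is the subject of the present paper.

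\subsection{Our contributions}
The proofs in \cite{BMR,RV} collect a new phase factor at each layer and then expand the square of the total phase under a Parseval integral. In \cite{RV}, this involves a factorization over the coordinates and nine weighted integrals, some of which need an additional bound with weight $|\omega|^{1/2}$.

We avoid these steps by two observations. First, a suitable product of \emph{two} $\A$-translations passes through each layer with no change of phase. Second, the error can then be written as a convolution with a single function $\psi$, so that we only have to bound $|\FA\psi|$. No Fourier characterization of the frames is needed, and no result of \cite{RV} or of the other papers above is used.

The general plan is classical. Moving a translation onto the output filter is Mallat's idea \cite[Section 2.4]{M}. The layerwise energy bound and the use of Plancherel's theorem with $|e^{i\theta}-1|\le|\theta|$ are as in \cite[Theorem 1]{WB}; see also \cite[Theorem 3.1]{CKK}. For the ordinary Fourier transform, our proof reduces essentially to that argument.

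The statement of \cite[Theorem 3.11]{RV} calls for two comments. Its left-hand side is printed without a square. We restore the square, which is present at the start of the proof there and is required by homogeneity. Also, the statement does not specify whether its constant $K$ may depend on the depth $k$ or on the shift $t$. We settle each case, always with $K$ independent of the signal.
\begin{enumerate}
\item[(i)] Under exactly the stated hypotheses, the estimate holds at each depth with $K$ independent of $t$ (Theorem \ref{thm:main}).
\item[(ii)] For normalized networks, it also holds for each $t$ with $K$ independent of $k$ (Corollary \ref{cor:uniform}). A normalization is used implicitly in the proof in \cite{RV}, and it cannot be omitted here (Remark \ref{rem:norm}).
\item[(iii)] With $K$ independent of both $k$ and $t$, the estimate is false, even for one fixed signal (Example \ref{ex}). For normalized networks, it becomes true once the phase factor is corrected (Corollary \ref{cor:uniform}).
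\end{enumerate}
Section 2 fixes the notation and Section 3 contains the proof. Section 4, which the proof does not use, gives the example.

\section{\textbf{Operators associated with the SAFT in higher dimensions}}

We write $\|\cdot\|$ for the norm of $L^2(\R^n)$, and
\[
\widehat f(\xi)=\int_{\R^n}f(x)e^{-2\pi i x\cdot\xi}\,dx,\qquad T_tf(x)=f(x-t),\qquad D_sf(x)=s^{n/2}f(sx),\qquad \check f(x)=f(-x).
\]
Fix parameters $\A=(a,b,c,d,p,q)$, each in $\R^n$, with $a_jd_j-b_jc_j=1$ and $b_j\ne0$. Put
\[
\beta=|b_1\cdots b_n|,\qquad Q(x)=\sum_{j=1}^n\frac{a_jx_j^2}{b_j},\qquad Cf(x)=e^{\pi iQ(x)}f(x).
\]
The unitary operator $C$ is the chirp modulation, denoted by $C_{a/b}$ in \cite{RV}.

\begin{definition}
The \emph{SAFT} of $f\in L^2(\R^n)$ is
\begin{equation}\label{eq:saft}
\FA f(\omega)=\beta^{-1/2}\,\eta(\omega)\,\widehat{Cf}\Big(\frac{\omega-p}{b}\Big),\qquad
\eta(\omega)=\exp\Big(\pi i\sum_{j=1}^n\frac{d_j\omega_j^2-2\omega_j(d_jp_j-b_jq_j)}{b_j}\Big),
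\end{equation}
where the division by $b$ is coordinatewise. For $t\in\R^n$, $s>0$ and $g\in L^1(\R^n)\cap L^2(\R^n)$, the \emph{$\A$-translation}, \emph{$\A$-dilation} and \emph{$\A$-convolution} are
\begin{equation}\label{eq:ops}
T_t^\A=e^{\pi iQ(t)}C^{-1}T_tC,\qquad D_s^\A=C^{-1}D_sC,\qquad f\sA g=\beta^{-1/2}C^{-1}(Cf*Cg).
\end{equation}
\end{definition}

Written out, these give the formulas used in \cite{RV}, namely
\[
T_t^\A f(x)=e^{-2\pi i\sum_j a_jt_j(x_j-t_j)/b_j}f(x-t),\qquad (f\sA g)(x)=\beta^{-1/2}\int_{\R^n}f(y)\,T_y^\A g(x)\,dy.
\]
The parameter $q$ enters only through the unimodular factor $\eta$, and from now on this letter denotes a path.

\begin{remark}
By Plancherel's theorem, $\FA$ is unitary. By the convolution theorem, $|\FA(f\sA g)|=|\FA f|\,|\FA g|$. Hence the operator $f\mapsto f\sA g$ has norm $\|\FA g\|_\infty$, which is at most $\beta^{-1/2}\|g\|_1$. In particular,
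\begin{equation}\label{eq:mult}
\|f\sA g\|\le\|\FA g\|_\infty\|f\|.
\end{equation}
\end{remark}

\section{\textbf{Deep CNNs and asymptotic \texorpdfstring{$\A$}{A}-translation invariance}}

We first recall the network of \cite{RV}.

\begin{definition}
An \emph{$\A$-module sequence} consists of the following data for each $k\ge1$.
\begin{enumerate}
\item[(i)] A countable family of \emph{atoms} $\{g_\lambda:\lambda\in\Lambda_k\}\subset L^1(\R^n)\cap L^2(\R^n)$ generating a \emph{semi-discrete frame}. This means that, for some $0<A_k\le B_k<\infty$,
\begin{equation}\label{eq:frame}
A_k\|f\|^2\le\sum_{\lambda\in\Lambda_k}\int_{\R^n}|\langle f,T_y^\A\check g_\lambda\rangle|^2\,dy\le B_k\|f\|^2,\qquad f\in L^2(\R^n).
\end{equation}
\item[(ii)] Maps $\mathcal M_k,P_k:L^2(\R^n)\to L^2(\R^n)$ that fix $0$ and have Lipschitz constants $L_k,R_k>0$, respectively.
\end{enumerate}
\end{definition}

\begin{definition}
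Choose \emph{pooling factors} $s_k\ge1$ and \emph{output atoms} $\varphi_k\in\{g_\lambda:\lambda\in\Lambda_{k+1}\}$. For $\lambda\in\Lambda_k$ and a \emph{path} $q=(\lambda_1,\dots,\lambda_k)\in\Lambda^k:=\Lambda_1\times\dots\times\Lambda_k$, let
\[
U_k[\lambda]f=D_{s_k}^\A P_k\mathcal M_k(f\sA g_\lambda),\qquad U[q]=U_k[\lambda_k]\cdots U_1[\lambda_1].
\]
The \emph{features of depth $k$} are $\Phi^k(f)=\{(U[q]f)\sA\varphi_k\}_{q\in\Lambda^k}$. Such families are normed by $\|\{f_q\}\|^2=\sum_q\|f_q\|^2$.
\end{definition}

One may also exclude the output atoms from the paths, as in \cite{WB}. Everything below holds with either convention.

\begin{lemma}\label{lem:energy}
Let $\Gamma_k=\prod_{\ell=1}^kL_\ell R_\ell\sqrt{B_\ell/\beta}$. Then $\sum_{q\in\Lambda^k}\|U[q]f\|^2\le\Gamma_k^2\|f\|^2$ for all $f\in L^2(\R^n)$.
\end{lemma}

\begin{proof}
Put $f^*=C^{-2}\overline f$, so that $\|f^*\|=\|f\|$. Since $Q$ is even, \eqref{eq:ops} gives $\langle T_y^\A\check g_\lambda,f^*\rangle=e^{\pi iQ(y)}(Cf*Cg_\lambda)(y)$. Thus
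\begin{equation}\label{eq:coeff}
\int_{\R^n}|\langle f^*,T_y^\A\check g_\lambda\rangle|^2\,dy=\beta\,\|f\sA g_\lambda\|^2.
\end{equation}
Since $D_s^\A$ is unitary, $\|U_\ell[\lambda]f\|\le L_\ell R_\ell\|f\sA g_\lambda\|$. Hence \eqref{eq:frame} gives $\sum_{\lambda\in\Lambda_\ell}\|U_\ell[\lambda]f\|^2\le L_\ell^2R_\ell^2B_\ell\beta^{-1}\|f\|^2$. Apply this for $\ell=k,\dots,1$.
\end{proof}

To state the theorem, we write
\[
S_k=s_1\cdots s_k,\qquad \sigma_k=\sum_{\ell=1}^k\frac1{s_\ell^2},\qquad \alpha_j=\frac{|a_j|t_j^2}{|b_j|},\qquad \rho_j=\frac{(1+|p_j|)|t_j|}{|b_j|},
\]
and
\begin{equation}\label{eq:E}
E_k(t)=\sum_{j=1}^n\bigg[\Big(\sigma_k\alpha_j+\frac{2\rho_j}{S_k}\Big)^2+\frac{\alpha_j^2}{S_k^4}+\frac{4\alpha_j\rho_j}{S_k^3}\bigg].
\end{equation}
This is exactly the nine-term expression in \cite[Theorem 3.11]{RV}. In the order printed there, the square in \eqref{eq:E} collects terms 1, 3, 5, 6, 7 and 9, the next summand is term 2, and the last collects terms 4 and 8. For $m\in\R$, define the invariance error
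\[
\Delta_{k,m}(f,t)=\big\|e^{-\pi imQ(t)}\Phi^k(T_t^\A f)-\Phi^k(f)\big\|.
\]
The estimate of \cite{RV} is the case $m=k$ of \eqref{eq:RV} below.

\begin{theorem}\label{thm:main}
Consider an $\A$-module sequence in which every $\mathcal M_k$ and $P_k$ commutes with the $\A$-translations. Suppose that $|\omega|\,|\FA\varphi_k(\omega)|\le K_1$ for almost every $\omega$ and all $k$, where $K_1>0$. Put $N_k=\max\{K_1,\|\FA\varphi_k\|_\infty\}$ and $\kappa_k=N_k\Gamma_k$. Then, for all $k\ge1$, $m\in\R$, $t\in\R^n$ and $f\in L^2(\R^n)$,
\begin{equation}\label{eq:main}
\Delta_{k,m}(f,t)\le\pi\kappa_k\|f\|\sum_{j=1}^n\Big(|m-1|\,\alpha_j+\frac{2\rho_j}{S_k}\Big).
\end{equation}
Consequently,
\begin{equation}\label{eq:RV}
\Delta_{k,m}(f,t)^2\le n\pi^2K^2E_k(t)\,\|f\|^2
\end{equation}
with $K=\kappa_k\max\{1,|m-1|/\sigma_k\}$.
\end{theorem}

\begin{proof}
Fix $t$. For $0\le r\le1$, let
\[
W_r=e^{\pi iQ(t)}C^{-1}T_{rt}C,
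\]
so that $W_1=T_t^\A$. The line $u+v=r$ meets the circle $u^2+v^2=1$, and at a common point \eqref{eq:ops} gives $W_r=T_{ut}^\A T_{vt}^\A$. Hence $W_r$ commutes with every $\mathcal M_\ell$ and $P_\ell$. By \eqref{eq:ops} and the rules for ordinary translations,
\[
(W_rf)\sA g=W_r(f\sA g)=f\sA(W_rg),\qquad D_s^\A W_r=W_{r/s}D_s^\A.
\]
Thus the $\ell$-th layer turns $W_r$ into $W_{r/s_\ell}$, and
\begin{equation}\label{eq:cov}
U[q]T_t^\A f=W_{1/S_k}U[q]f,\qquad q\in\Lambda^k.
\end{equation}
Moving $W_{1/S_k}$ onto the output atom, we obtain
\[
e^{-\pi imQ(t)}\Phi^k(T_t^\A f)-\Phi^k(f)=\{(U[q]f)\sA\psi\}_{q\in\Lambda^k},\qquad \psi=e^{-\pi imQ(t)}W_{1/S_k}\varphi_k-\varphi_k.
\]
So $\Delta_{k,m}(f,t)\le\Gamma_k\|f\|\,\|\FA\psi\|_\infty$, by \eqref{eq:mult} and Lemma \ref{lem:energy}. Now \eqref{eq:saft} gives
\[
\FA\psi=(e^{\pi i\theta}-1)\,\FA\varphi_k,\qquad \theta(\omega)=(1-m)Q(t)-\frac2{S_k}\sum_{j=1}^n\frac{t_j(\omega_j-p_j)}{b_j}.
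\]
Both $|\FA\varphi_k|$ and $|\omega_j\FA\varphi_k|$ are at most $N_k$ almost everywhere. Therefore
\[
|\FA\psi|\le\pi\,|\theta\,\FA\varphi_k|\le\pi N_k\sum_{j=1}^n\Big(|m-1|\,\alpha_j+\frac{2\rho_j}{S_k}\Big),
\]
which proves \eqref{eq:main}. By the Cauchy--Schwarz inequality and \eqref{eq:E}, the last sum is at most $\max\{1,|m-1|/\sigma_k\}\sqrt{nE_k(t)}$. This proves \eqref{eq:RV}.
\end{proof}

We call the network \emph{normalized} if
\begin{equation}\label{eq:norm}
\max\{B_k,\;B_kL_k^2R_k^2\}\le\beta,\qquad k\ge1.
\end{equation}
This is the admissibility condition of \cite{WB,RV}, applied to the bound $B_k/\beta$ that \eqref{eq:coeff} gives for the $\A$-convolutions.

\begin{corollary}\label{cor:uniform}
In Theorem \ref{thm:main}, suppose that $\kappa:=\sup_k\kappa_k$ is finite. This holds, with $\kappa\le\max\{K_1,1\}$, if the network is normalized.
\begin{enumerate}
\item[(i)] For $m=1$, the estimate \eqref{eq:RV} holds with $K=\kappa$ for all $k$, $t$, $f$ and all pooling factors. Moreover,
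\[
\big\|e^{-\pi iQ(t)}\Phi^k(T_t^\A f)-\Phi^k(f)\big\|\le\frac{2\pi\kappa\|f\|}{s_1\cdots s_k}\sum_{j=1}^n\frac{(1+|p_j|)|t_j|}{|b_j|}.
\]
Thus, up to the fixed phase $e^{\pi iQ(t)}$, the network is asymptotically $\A$-translation invariant whenever $s_1\cdots s_k\to\infty$.
\item[(ii)] For $m=k$ and fixed $t$, the estimate \eqref{eq:RV} holds for all $k$ and $f$ with $K=\kappa\max\{1,s_1^2/|Q(t)|\}$ if $Q(t)\neq0$, and with $K=\kappa$ if $Q(t)=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under \eqref{eq:norm}, we have $\Gamma_k\le1$. Also, by \eqref{eq:frame} and \eqref{eq:coeff}, the operator $f\mapsto f\sA\varphi_k$ has norm at most $1$, that is, $\|\FA\varphi_k\|_\infty\le1$. This gives the bound on $\kappa$.

Part (i) is the theorem with $m=1$. In (ii), if $Q(t)=0$, then $\Delta_{k,k}=\Delta_{k,1}$. Otherwise, $\Delta_{k,m}$ has period $2/|Q(t)|$ in $m$, so $\Delta_{k,k}=\Delta_{k,m}$ for some $m$ with $|m-1|\le1/|Q(t)|$. Apply the theorem with this $m$ and use $\sigma_k\ge s_1^{-2}$.
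\end{proof}

\begin{remark}
Identity \eqref{eq:cov} can be written as
\[
U[q]T_t^\A f=e^{\pi i(1-S_k^{-2})Q(t)}\,T_{t/S_k}^\A U[q]f.
\]
In \cite[Lemma 3.10]{RV}, the coefficient $1-S_k^{-2}$ appears as $k-\sigma_k$. That value results from using the shift $t$ in the phase at every layer, whereas layer $\ell+1$ receives the shift $t/S_\ell$. This is the origin of the choice $m=k$. The expression estimated in \cite{RV} after that lemma is applied equals $\Delta_{k,m}^2$ with $m=1+\sigma_k-S_k^{-2}$. For this $m$ we have $|m-1|\le\sigma_k$, so Theorem \ref{thm:main} covers it too, with $K=\kappa_k$.
\end{remark}

\section{\textbf{Dependence of the constant on the depth}}

For $m=k$, the constant in Theorem \ref{thm:main} contains the factor $(k-1)/\sigma_k$. We now show, by a direct computation, that this factor cannot be removed.

\begin{example}\label{ex}
Let $n=1$ and $\A=(1,1,0,1,0,0)$, so that $Q(x)=x^2$ and $\beta=1$. Take a smooth function $\gamma_0\ge0$ that is positive exactly on $(-\frac34,\frac34)$, and put
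\[
\gamma=\gamma_0\Big(\sum_{\lambda\in\mathbb Z}\gamma_0(\cdot-\lambda)^2\Big)^{-1/2}.
\]
Then $\sum_\lambda\gamma(\cdot-\lambda)^2=1$, and $\gamma=1$ on $[-\frac14,\frac14]$. Define the atoms by $\widehat{Cg_\lambda}=\gamma(\cdot-\lambda)$, $\lambda\in\mathbb Z$. By \eqref{eq:coeff} and Plancherel's theorem, they satisfy \eqref{eq:frame} with both bounds equal to $1$. Use them in every layer, with $\mathcal M_k=P_k=\mathrm{Id}$, $\varphi_k=g_1$ and $s_k=s\ge5$. This network is normalized, and it satisfies the hypotheses of Theorem \ref{thm:main} with $K_1=\kappa_k=2$.

Let $k\ge2$ and $I=[\frac34,\frac54]$. The component $h$ of $\Phi^k(f)$ along the path $(0,\dots,0)$ satisfies
\[
\widehat{Ch}(\omega)=s^{-k/2}\,\widehat{Cf}(s^{-k}\omega)\,\gamma(\omega-1)\prod_{\ell=1}^k\gamma(s^{-\ell}\omega),
\]
and all the factors involving $\gamma$ equal $1$ for $\omega\in I$. Replacing $f$ by $T_t^\A f$ multiplies $\widehat{Cf}(\xi)$ by $e^{\pi it^2}e^{-2\pi it\xi}$. Hence, if $|t|\le1$ and $(k-1)t^2$ is an odd integer, then
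\begin{equation}\label{eq:lower}
\Delta_{k,k}(f,t)^2\ge\int_{s^{-k}I}|e^{-2\pi it\xi}+1|^2\,|\widehat{Cf}(\xi)|^2\,d\xi\ge\int_{s^{-k}I}|\widehat{Cf}(\xi)|^2\,d\xi,
\end{equation}
because $|t\xi|\le\frac1{20}$ on $s^{-k}I$.

Take $t=(k-1)^{-1/2}$. Then $\sigma_k\le2s^{-2}$ and $S_k^{-1}\le s^{-2}t$, so
\[
E_k(t)\le\Big(\sigma_kt^2+\frac{t^2}{S_k^2}+\frac{2t}{S_k}\Big)^2\le\frac{25}{s^4(k-1)^2}.
\]
Thus any $K$ for which \eqref{eq:RV} holds with $m=k$ at this $t$ satisfies
\begin{equation}\label{eq:K}
K\|f\|\ge\frac{s^2(k-1)}{5\pi}\Big(\int_{s^{-k}I}|\widehat{Cf}(\xi)|^2\,d\xi\Big)^{1/2}.
\end{equation}
We draw two conclusions.
\begin{enumerate}
\item[(i)] Let $\widehat{Cf}$ be the indicator function of $s^{-k}I$. Since $\sigma_k\ge s^{-2}$, \eqref{eq:K} gives $K\ge(k-1)/(5\pi\sigma_k)$. Theorem \ref{thm:main} gives $K=2(k-1)/\sigma_k$. For these networks, our constant is therefore optimal up to the factor $10\pi$, for all $k\ge2$ and $s\ge5$.
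\item[(ii)] The intervals $s^{-k}I$ are disjoint, so there is a single $f\in L^2(\R)$ for which the integral in \eqref{eq:K} equals $k^{-3/2}$ for every $k\ge2$. The right-hand side of \eqref{eq:K} is then unbounded in $k$. Hence, for $m=k$, no constant serves for all $k$ and $t$, even if it may depend on the network and on $f$.
\end{enumerate}
\end{example}

\begin{remark}\label{rem:norm}
The admissibility condition in \cite{RV} has $1$ in place of $\beta$ in \eqref{eq:norm}. It implies \eqref{eq:norm} when $\beta\ge1$, but it does not suffice for Corollary \ref{cor:uniform}(ii) when $\beta<1$. To see this, change the parameters in Example \ref{ex} to $(b,b,0,1/b,0,0)$ with $0<b<1$. The form $Q$ and the frames are unchanged, $B_k=L_k=R_k=1$, and we may still take $K_1=2$. However, each $\A$-convolution gains a factor $b^{-1/2}$. For $t=1$, even $k$ and $f$ as in (i) above, \eqref{eq:lower} becomes $\Delta_{k,k}(f,1)^2\ge b^{-(k+1)}\|f\|^2$, while $E_k(1)$ stays bounded. Theorem \ref{thm:main} itself requires neither condition.
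\end{remark}

\end{document}
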